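# How many propagations does it take to stabilize the spectrum of a weight matrix?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the eigenvalue stabilization of Dehaene and Vandewalle can be economized. A symmetric $n\times n$ weight matrix has to keep $m$ distinct eigenvalues, each of multiplicity $k\ge m$. A rule draws fresh random input once per unit of time and propagates $d$ vectors over the network. It has no memory besides the weights, and must leave matrices with the correct spectrum unchanged. The best time for halving a small spectral error $\varepsilon$ has three regimes. For $d<m/2$ and fixed $n$ it has order $\varepsilon^{-k(m-2d)/2}$. Among continuously differentiable rules, with $d$ and the eigenvalues fixed, it has order $n^2$ for $m/2\le d<m$ and order $n$ for $d\ge m$. The lower bounds allow adaptive, nonlinear and nonlocal computation. They are attained by Hebbian rules, which for $d<m$ use sums over the nodes as coefficients.

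## 1. Introduction

A network that learns by an isospectral flow, such as the double bracket flow [1], stores its information in the eigenvectors of its weight matrix $H$. The flow does not repair errors in the eigenvalues, so a second mechanism is needed. On a local scale, the main cost of that mechanism is the number of *propagations* $x\mapsto Hx$ required to evaluate it. On a global scale, what matters is how fast the spectrum is restored.

Dehaene and Vandewalle [2] use a random probe $s$ and a polynomial $v$ with local maxima at the desired eigenvalues. For $m$ distinct eigenvalues, their term $ss^Tv'(H)+v'(H)ss^T$ takes $2m-1$ propagations. By splitting the polynomial into two factors they reduce this to $m$.

We show that the number can be halved again, with exponential convergence from the same attraction intervals, if one scalar is summed over the nodes and broadcast. With several such scalars, even one propagation stabilizes any spectrum, locally and with high probability. Our main results are lower bounds on the time that these savings cost. They are sharp when the multiplicities are equal and at least $m$ (Theorem 1).

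Gating a Hebbian term by a global error is a known device, used for independent component analysis in [3]. The closest lower bounds concern algorithms that use matrix-vector products. Chewi et al. [4] reduce adaptive algorithms to block Krylov algorithms and then match moments. Dereziński, Epperly and Meyer [5] extend this method. They show that, in high dimension, estimating $\operatorname{tr}f(H)$ takes $\lfloor t/2\rfloor$ products if $f$ cannot be approximated in degree $t$. Tests with one-sided error are studied in [6] for positive semidefiniteness.

These results concern a constant probability of success. A flow, however, can accumulate rare successes. We borrow the reduction and the idea of matching moments, and find the exact order of the probability that an error is detected, in fixed dimension. A separate rank argument gives the second threshold, at $d=m$.

## 2. Theory

### 2.1. Rules and their halving time

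Fix $\lambda_1<\dots<\lambda_m$, $m\ge2$, with multiplicities $n_1,\dots,n_m$ summing to $n$. Put $k=\min n_i$ and $\bar k=\max n_i$. Let $M$ be the set of symmetric matrices with this spectrum, and let $\delta(H)$ be the distance from $H$ to $M$ in the Frobenius norm $\|\cdot\|$. By the Hoffman-Wielandt inequality, a nearest point of $M$ is obtained by replacing the ordered eigenvalues $\mu_b$ of $H$ by the ordered desired eigenvalues $\mu_b^*$.

A *$d$-rule*, $d\ge1$, takes a random seed $\omega$ and successively chooses vectors $x_1,\dots,x_d$, receiving the answers $y_j=Hx_j$. Each $x_j$ is a measurable function of $\omega,y_1,\dots,y_{j-1}$. The rule returns a symmetric matrix $F(\omega,H)$, which is a measurable function of $\omega,y_1,\dots,y_d$ and is locally Lipschitz in $H$. The weights follow

$$\dot H=F(\omega_{\lfloor t\rfloor},H),\tag{1}$$

with independent seeds $\omega_0,\omega_1,\dots$. Thus time counts the seeds used. We call the rule

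- *silent* if $F(\omega,H)=0$ for all $\omega$ and all $H\in M$;
- *smooth* if each $F(\omega,\cdot)$ is $C^1$ near $M$;
- *single-probe* if $x_{j+1}=y_j$ for all $j<d$.

Silence says that the stabilizer respects whatever has been learned, and the stabilizers of [2] have this property. Without it, one could pull $H$ to a fixed diagonal matrix, which restores the spectrum but erases the memory.

The *halving time* $T(\varepsilon)$ is the least integer $t$ such that $P\{\delta(H(t))\le\varepsilon/2\}\ge3/4$ for every initial state with $\delta(H(0))\le\varepsilon$. It is infinite if there is no such $t$. A solution that ceases to exist counts as a failure.

**Theorem 1.** *Fix $\lambda_1,\dots,\lambda_m$ and $d$, and let all multiplicities equal $k\ge m$. For sufficiently small $\varepsilon$, depending on the rule, the following holds.*

1. *If $d<m/2$, every silent $d$-rule has $T(\varepsilon)\ge c\,\varepsilon^{-k(m-2d)/2}$, and some silent $d$-rule has $T(\varepsilon)\le C\varepsilon^{-k(m-2d)/2}$.*
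2. *If $m/2\le d<m$, every smooth silent $d$-rule has $T(\varepsilon)\ge cn^2$, and some such rule has $T(\varepsilon)\le Cn^2$.*
3. *If $d\ge m$, every smooth silent $d$-rule has $T(\varepsilon)\ge cn$, and some such rule has $T(\varepsilon)\le Cn$.*

*The positive constants $c,C$ do not depend on the rule or on $\varepsilon$. They may depend on $n$ in the first case only.*

The upper bounds follow from Theorems 2 and 3, and the lower bounds from Theorems 4 and 5. Those theorems also cover unequal multiplicities. Below, $c$ and $C$ may change from line to line. Except in Section 2.2, they may depend on $d$ and on the desired spectrum with its multiplicities.

### 2.2. Halving the number of propagations again

In Sections 2.2 and 2.3 the seed is a vector $s$, uniform on the unit sphere. Write $s_a=H^as$. To a polynomial $f(x)=\sum_af_ax^a$ we associate the Hebbian term

$$B_f=\tfrac12\sum_af_a\left(s_{\lfloor a/2\rfloor}s_{\lceil a/2\rceil}^T+s_{\lceil a/2\rceil}s_{\lfloor a/2\rfloor}^T\right).$$

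It takes $\lceil\deg f/2\rceil$ propagations, and for every function $g$

$$\operatorname{tr}(g(H)B_f)=s^Tg(H)f(H)s.\tag{2}$$

In particular, $s^Tf(H)s=\operatorname{tr}B_f$ is a sum of $n$ numbers, one available in each node.

Let $\chi(x)=\prod_i(x-\lambda_i)$, and consider the two smooth silent rules

$$\dot H=-\tfrac12\left(\chi(H)ss^T\chi'(H)+\chi'(H)ss^T\chi(H)\right),\tag{3}$$

$$\dot H=-\left(s^T\chi(H)s\right)B_{\chi'}.\tag{4}$$

Up to a constant factor, (3) is the factored rule of [2] for $v=-\chi^2/2$. It takes $m$ propagations, whereas (4) takes $\lceil m/2\rceil$.

Constant coefficients cannot give this saving. If $d<m$ and $s\ne0$, the vectors $s_0,\dots,s_d$ are independent for a suitable $H\in M$. A rule $\sum_{a,b\le d}c_{ab}s_as_b^T$ with constant $c_{ab}$ is therefore silent only if it is zero.

The roots of $\chi'$ cut the real line into open intervals $I_i\ni\lambda_i$, which are the attraction intervals of $v$. Define

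$$\phi(x)=\int_{\lambda_i}^x\frac{\chi(u)}{\chi'(u)}\,du\quad(x\in I_i),\qquad\Phi(H)=\operatorname{tr}\phi(H).$$

**Theorem 2.** *Let $H(0)$ have $n_i$ eigenvalues in $I_i$ for each $i$. Under (3) or (4) the solution exists for all time, no eigenvalue leaves its interval, and*

$$E\,\delta(H(t))^2\le C\exp(-ct/n^\gamma)\,\delta(H(0))^2,$$

*with $\gamma=1$ for (3) and $\gamma=2$ for (4). The constants depend only on the $\lambda_i$ and on an upper bound for $\Phi(H(0))$. In particular, $T(\varepsilon)\le Cn^\gamma$ for small $\varepsilon$.*

*The same holds with $\gamma=3$ if the learning term $[H,[H,pp^T]]$ is added to (4), for any given piecewise continuous signal with $|p(t)|\le1$.*

*Proof.* On $I_i$ the function $\chi/\chi'$ has the sign of $x-\lambda_i$ and a simple zero at $\lambda_i$. It has simple poles at the finite endpoints and grows linearly at infinity. Hence $\phi\ge0$, and $\phi\to\infty$ at both ends of $I_i$.

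A bound on $\Phi$ therefore confines the eigenvalues to compact subintervals, independently of $n$. There, $\Phi(H)$, $\delta(H)^2$ and $\|\chi(H)\|^2$ agree up to constant factors, and the operator norm of $H$ is bounded.

Let $e$ be the vector $\chi(H)s$ for (3), and the scalar $s^T\chi(H)s$ for (4). Since $\phi'\chi'=\chi$, a direct calculation for (3), and identity (2) for (4), give

$$\dot\Phi=\operatorname{tr}(\phi'(H)\dot H)=-|e|^2.\tag{5}$$

This proves existence and confinement.

Consider one unit interval, with initial values $H_0,\Phi_0,e_0$. During it, $|\dot e|\le C\|\dot H\|\le C|e|$. So $|e|\ge c|e_0|$, and $\Phi$ decreases by at least $c|e_0|^2$. For symmetric $X$,

$$E|Xs|^2=\frac{\|X\|^2}{n},\qquad E(s^TXs)^2=\frac{(\operatorname{tr}X)^2+2\|X\|^2}{n(n+2)}\ge\frac{\|X\|^2}{n^2}.$$

With $X=\chi(H_0)$, the expected decrease is at least $c\Phi_0/n^\gamma$. Iteration gives the stated decay, and Markov's inequality gives the bound on $T$.

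The learning term is $[H,\Omega]$, where $\Omega=[H,pp^T]$ is bounded. It does not change (5), and it adds $[\chi(H),\Omega]$ to the derivative of $\chi(H)$. Thus $|e|$ and $|\dot e|$ are both at most $C\sqrt{\Phi_0}$. It follows that $|e|\ge|e_0|/2$ for a time $c|e_0|/\sqrt{\Phi_0}$, so $\Phi$ decreases by at least $c|e_0|^3/\sqrt{\Phi_0}$. By Jensen's inequality the expectation of this is at least $c\Phi_0/n^3$. ∎

### 2.3. Stabilization with fewer propagations

Let $2d<m$. No nonzero polynomial of degree $2d$ now vanishes at all $\lambda_i$. We use polynomials that are nonnegative there instead. They describe facets of a cyclic polytope [7]. With indices modulo $m$, put

$$\pi_j(x)=(x-\lambda_j)(x-\lambda_{j+1})\quad(1\le j<m),\qquad\pi_m(x)=-(x-\lambda_m)(x-\lambda_1),$$

$$q_j=\pi_j\pi_{j+2}\cdots\pi_{j+2d-2}.$$

The polynomial $q_j$ has the simple roots $\lambda_j,\dots,\lambda_{j+2d-1}$ and is positive at the other $m-2d$ desired eigenvalues. Moreover,

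$$q_j'(\lambda_j)<0<q_j'(\lambda_{j+1}).\tag{6}$$

Let $2\alpha_j$ be the sum of the $n_i$ with $q_j(\lambda_i)>0$. Put $\bar\alpha=\bar k(m-2d)/2$ and $\kappa_j=\bar\alpha-\alpha_j\ge0$. For equal multiplicities, all $\kappa_j$ are zero. Consider

$$\dot H=\sum_{j=1}^me_j^{1+\kappa_j}B_{q_j'},\qquad e_j=\max\{0,-s^Tq_j(H)s\}.\tag{7}$$

This is a single-probe $d$-rule. It is silent because $q_j(H)$ is positive semidefinite on $M$.

**Theorem 3.** *Let $1\le d<m/2$, with arbitrary multiplicities, and let $\delta(H(0))$ be sufficiently small. Under (7), $\delta(H(t))\to0$ with probability at least $1-C\delta(H(0))^2$. For integers $t\ge1$ and all $\eta>0$,*

$$P\{\delta(H(t))>\eta\}\le C\delta(H(0))^2+C\eta^{-2}t^{-2/\bar\alpha}.$$

*In particular, $T(\varepsilon)\le C\varepsilon^{-\bar\alpha}$ for small $\varepsilon$.*

*Proof.* Consider a unit interval starting at $H_0$, with $\delta(H_0)=\varepsilon$ small and nearest point $H^*\in M$. Near $M$ we have $e_j\le C\delta(H)$, hence $\|\dot H\|\le C\delta(H)$. By Gronwall's inequality, $\|H-H^*\|$ and $\|\dot H\|$ are at most $C\varepsilon$ throughout the interval.

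Let $\sigma_b$ be the coordinates of $s$ in an eigenbasis of $H$. Near $M$, $\delta^2$ is the trace of a smooth function of $H$, so (2) gives

$$\frac{d}{dt}\delta^2=2\sum_je_j^{1+\kappa_j}\sum_b(\mu_b-\mu_b^*)q_j'(\mu_b)\sigma_b^2.$$

Taylor's formula and $q_j(\mu_b^*)\ge0$ give $(\mu_b-\mu_b^*)q_j'(\mu_b)\le q_j(\mu_b)+C\varepsilon^2$. Therefore

$$\frac{d}{dt}\delta^2\le2\sum_je_j^{1+\kappa_j}(-e_j+C\varepsilon^2)\le-\sum_je_j^{2+\kappa_j}+C\sum_j\varepsilon^{4+2\kappa_j}\mathbf 1_{\{e_j>0\}}.\tag{8}$$

For the last step, distinguish whether or not $e_j\ge2C\varepsilon^2$.

If $e_j>0$ at some time in the interval, then $s^Tq_j(H^*)s\le C\varepsilon$. This forces $2\alpha_j$ specified coordinates of $s$, in an eigenbasis of $H^*$, to be $O(\sqrt\varepsilon)$. That event has probability at most $C\varepsilon^{\alpha_j}$. So the last sum in (8) contributes at most $C\varepsilon^{4+\bar\alpha}$ in expectation.

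For the negative term, choose an eigenvalue $\mu_b$ of $H_0$ with $|\mu_b-\mu_b^*|\ge\varepsilon/\sqrt n$. By (6) there is a $j$ with $q_j(\mu_b)\le-c\varepsilon$. Write $s=g/|g|$, with $g$ standard Gaussian in an eigenbasis of $H_0$. For a small constant $\zeta$, require that

- $1\le|g_b|\le2$;
- the $2\alpha_j$ coordinates on which $q_j(H^*)$ is positive have modulus at most $\zeta\sqrt\varepsilon$;
- all other coordinates have modulus at most $\zeta$.

This event has probability at least $c\varepsilon^{\alpha_j}$, and it implies $e_j\ge c\varepsilon$ initially. As $\|\dot H\|\le C\varepsilon$, half of that bound persists for a time $c$. Integrating (8), we find an $\varepsilon_0>0$ such that

$$E\,\delta(H(1))^2\le\varepsilon^2-c\varepsilon^{2+\bar\alpha}\qquad(\varepsilon\le\varepsilon_0).\tag{9}$$

Let $\tau$ be the first integer time with $\delta>\varepsilon_0$. By (9), $\delta(H(\min(t,\tau)))^2$ is a nonnegative supermartingale at integer times. Hence $P\{\tau<\infty\}\le\delta(H(0))^2/\varepsilon_0^2$.

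By (9) and Jensen's inequality, $u_t=E[\delta(H(t))^2\mathbf 1_{\{\tau>t\}}]$ satisfies $u_{t+1}\le u_t-cu_t^{1+\bar\alpha/2}$. So $u_t^{-\bar\alpha/2}$ grows by at least a constant per step, and $u_t\le Ct^{-2/\bar\alpha}$. Markov's inequality gives the stated bound. Finally, the supermartingale converges almost surely, and by Fatou's lemma its limit is zero on $\{\tau=\infty\}$. ∎

### 2.4. What an adaptive rule can see

Both lower bounds use the following form of the reduction in [4]. We include a short proof, which follows Shamir [8].

**Lemma.** *Let $n\ge2d$. Fix a $d$-rule, a seed and a symmetric matrix $D$. Let $H=U^TDU$, with $U$ uniformly distributed on the orthogonal group. On an enlarged probability space there is a standard Gaussian $n\times d$ matrix $G=[g_1,\dots,g_d]$ such that, almost surely, all $Ux_j$ lie in*

$$\mathcal K=\operatorname{span}\{D^ag_l:\ 1\le l\le d,\ 0\le a\le d-l\}.$$

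*Proof.* Start with $W_0=\{0\}$. At step $j$, use the earlier answers to choose a unit vector $z_j\perp W_{j-1}$ with $x_j\in W_{j-1}+\mathbb Rz_j$. Reveal first $Uz_j$ and then $y_j=U^T(DUx_j)$, and set $W_j=W_{j-1}+\mathbb Rz_j+\mathbb Ry_j$.

Each of these two operations reveals the image or the preimage under $U$ of a known vector. By invariance, $U$ remains conditionally uniform among the orthogonal matrices with the revealed restriction to $W_j$. In particular, given the past, $Uz_j$ is uniform on the unit sphere of $(UW_{j-1})^\perp$.

Multiply $Uz_j$ by an independent chi variable with $n-\dim W_{j-1}$ degrees of freedom, and add an independent standard Gaussian vector of $UW_{j-1}$. The result $g_j$ is standard Gaussian and independent of the past. Both $Uz_j$ and $Ux_j$ lie in $UW_{j-1}+\mathbb Rg_j$, and $Uy_j=DUx_j$. Induction gives $Ux_j\in\operatorname{span}\{D^ag_l:a+l\le j\}$. ∎

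### 2.5. The lower bound below $m/2$ propagations

**Theorem 4.** *Let $1\le d<m/2$ and $\alpha=k(m-2d)/2$. Consider a silent $d$-rule, and assume that $k\ge m/2$ or that the rule is single-probe. For every seed and every symmetric $D$ with $\delta(D)=\varepsilon\le1$,*

$$P_U\{F(\omega,U^TDU)\ne0\}\le C\varepsilon^\alpha,\tag{10}$$

*where $U$ is uniform and $C$ does not depend on the rule. Consequently, for integer $t$, the solution starting at $U^TDU$ does not move during $[0,t]$ with probability at least $1-Ct\varepsilon^\alpha$, and $T(\varepsilon)\ge c\varepsilon^{-\alpha}$.*

*Proof.* The consequences follow from (10) by a union bound and uniqueness of solutions. To prove (10), we show that, outside an event of probability $C\varepsilon^\alpha$, some matrix in $M$ gives exactly the same answers.

Assume first $k\ge m/2$, so that all $n_i>d$. We may take $D$ diagonal, with a diagonal nearest point $D^*\in M$. Take $G$ from the Lemma. Let $G_i$ consist of the $n_i$ rows of $G$ at which $D^*$ has the entry $\lambda_i$. Put $\Gamma_i=G_i^TG_i$, $Z=\|G\|^2$ and $d_l=d-l+1$.

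*Step 1: matching moments.* Consider the list of numbers

$$g_l^TD^ag_{l'},\qquad l\le l',\quad0\le a\le d_l+d_{l'}.\tag{11}$$

Let $\mathcal C$ be the convex cone of all lists $\sum_i\lambda_i^a(\tilde\Gamma_i)_{ll'}$, where the $\tilde\Gamma_i$ are positive semidefinite $d\times d$ matrices. It is closed, because the entries with $a=0$ and $l=l'$ bound the traces of the $\tilde\Gamma_i$.

Suppose that (11) lies in $\mathcal C$. Since $n_i\ge d$, we can write $\tilde\Gamma_i=\tilde G_i^T\tilde G_i$, with $\tilde G_i$ of size $n_i\times d$. Assemble these blocks into $[\tilde g_1,\dots,\tilde g_d]$. The families $(D^*)^a\tilde g_l$ and $D^ag_l$, with $0\le a\le d_l$, have the same Gram matrix. So an orthogonal matrix $O$ maps the first family to the second, and $OD^*O^T$ agrees with $D$ on $\mathcal K$.

By induction on $j$, the matrix $U^TOD^*O^TU\in M$ produces the same vectors $x_j$ and $y_j$ as $H$. Silence gives $F(\omega,H)=0$.

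*Step 2: separation.* Suppose that (11) is outside $\mathcal C$. A separating linear functional gives a symmetric $d\times d$ matrix polynomial $Q$ with $\deg Q_{ll'}\le d_l+d_{l'}$ such that

$$Q(\lambda_i)\succeq0\ \text{ for all }i,\qquad\sum_{b=1}^n\xi_b^TQ(D_{bb})\xi_b<0,$$

where the $\xi_b^T$ are the rows of $G$. Since $\deg Q\le2d<m$, the values $Q(\lambda_i)$ determine $Q$. We can therefore normalize by $\sum_i\operatorname{tr}Q(\lambda_i)=1$, and the coefficients of $Q$ are then bounded by $C$. Replacing $D$ by $D^*$ gives

$$\sum_i\operatorname{tr}(Q(\lambda_i)\Gamma_i)\le C\varepsilon Z.\tag{12}$$

*Step 3: elimination.* Write $\Gamma_i=R_i^TR_i$, with $R_i$ upper triangular and with diagonal entries $r_{il}$. Let $w_l$ be the $(2d_l+1)$-th largest of $r_{1l}^2,\dots,r_{ml}^2$. Put

$$A_l=\sum_iQ_{ll}(\lambda_i),\qquad S_l=\varepsilon+\sum_{l'\ge l}A_{l'}.$$

Then $S_1\ge1$ and $S_{d+1}=\varepsilon$.

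The polynomial $Q_{ll}$ has degree at most $2d_l$ and is nonnegative at every $\lambda_i$. Interpolating it at the $2d_l+1$ points with the largest $r_{il}^2$ gives

$$w_lA_l\le C\sum_ir_{il}^2Q_{ll}(\lambda_i).$$

Let $u_{il}^T$ be row $l$ of $R_i$. Apart from its diagonal entry, this row is supported on the coordinates $l'>l$, and its squared length is at most $Z$. The triangle inequality for the seminorm defined by $Q(\lambda_i)$ gives

$$r_{il}^2Q_{ll}(\lambda_i)\le2u_{il}^TQ(\lambda_i)u_{il}+2Z\sum_{l'>l}Q_{l'l'}(\lambda_i).$$

Sum over $i$, and use (12) with $\Gamma_i=\sum_lu_{il}u_{il}^T$. We obtain $w_lA_l\le CZS_{l+1}$. Since $w_l\le Z$, also $w_lS_l\le CZS_{l+1}$. Multiplying these inequalities yields

$$\prod_{l=1}^d(w_l/Z)\le C\varepsilon.\tag{13}$$

*Step 4: the probability of (13).* Gram-Schmidt orthogonalization of the Gaussian blocks $G_i$ shows that the $r_{il}^2$ are independent chi-square variables, with $n_i-l+1$ degrees of freedom. Hence the $w_l$ are independent. If $w_l\le x$, then at least $m-2d_l$ of the numbers $r_{1l}^2,\dots,r_{ml}^2$ are at most $x$. So for all $x>0$

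$$P\{w_l\le x\}\le Cx^{\theta_l},\qquad\theta_l=\tfrac12(m-2d_l)(k-l+1).$$

Here $\theta_1=\alpha$, and for $2\le l\le d$

$$\theta_l-\alpha=(l-1)\left(k-\tfrac m2+d_l\right)>0.$$

Thus $E\,w_l^{-\alpha}<\infty$ for $l\ge2$. Conditioning on $w_2,\dots,w_d$ gives $P\{\prod_lw_l\le C\varepsilon\}\le C\varepsilon^\alpha$.

The event (13) depends only on $G/\|G\|$, so it is independent of $Z$. Together with $Z\le1$ it implies $\prod_lw_l\le C\varepsilon$. Dividing by the constant $P\{Z\le1\}$ proves (10).

For a single-probe rule, $Ux_1$ is a multiple of a standard Gaussian vector $g_1$, and $Ux_j=D^{j-1}Ux_1$. The same proof applies with the single column $G=g_1$ and with $d_1=d$. It then needs no condition on $k$. ∎

### 2.6. The lower bounds in terms of network size

From $m/2$ propagations on, an error is easy to detect. However, with fewer than $m$ propagations, a silent rule responds to first order to a number of error components that does not grow with $n$.

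**Theorem 5.** *Every smooth silent $d$-rule satisfies*

$$\liminf_{\varepsilon\to0}T(\varepsilon)\ge\frac{n}{6md}.$$

*If moreover $d<m$ and $k\ge d$, then*

$$\liminf_{\varepsilon\to0}T(\varepsilon)\ge\frac{n^2}{3m^2d(d+1)}.$$

*Proof.* Let $H^*=U^TDU$, with $D\in M$ diagonal and $U$ uniform. The tangent space of $M$ at $H^*$ consists of the matrices $[\Omega,H^*]$ with $\Omega$ skew. Its orthogonal complement $N$ consists of the symmetric matrices commuting with $H^*$. It has dimension

$$\nu=\sum_in_i(n_i+1)/2\ge n^2/(2m).$$

*Step 1: the rank of the linearized rule.* Fix a seed. Let $L$ be the derivative of $F(\omega,\cdot)$ at $H^*$, and let $x_1,\dots,x_d$ be the vectors propagated at $H^*$. By silence, $L$ vanishes on the tangent space. It also vanishes on every symmetric $X$ with $Xx_1=\dots=Xx_d=0$, because $H^*+\varepsilon X$ gives the same answers as $H^*$. Hence $\operatorname{rank}L\le dn$.

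Now let $d<m$ and $k\ge d$. We claim that almost surely

$$\operatorname{rank}L\le md(d+1)/2.\tag{14}$$

Use $U$ to change coordinates, so that $H^*=D$. Take $G$ from the Lemma, with row blocks $G_i$ as before. An element $\Delta\in N$ is block diagonal, with blocks $\Delta_i$. It suffices to show that $L\Delta=0$ whenever $G_i^T\Delta_iG_i=0$ for all $i$, since these are $md(d+1)/2$ linear conditions. Put

$$K=[G,DG,\dots,D^dG],\qquad Y=[0,\Delta G,2D\Delta G,\dots,dD^{d-1}\Delta G].$$

Each $G_i$ is almost surely injective, and a nonzero vector polynomial of degree at most $d$ cannot vanish at $m$ points. So the columns of $K$ are independent, and $K$ has a left inverse $K^+$. Every block of $K^TY$ is a linear combination of the $G_i^T\Delta_iG_i$, so $K^TY=0$.

The skew matrix $\Omega=YK^+-(YK^+)^T$ therefore satisfies $\Omega K=Y$. For $a<d$ it follows that

$$[\Omega,D]D^aG=(a+1)D^a\Delta G-aD^a\Delta G=\Delta D^aG.$$

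Thus $\Delta$ is the sum of the tangent vector $[\Omega,D]$ and a symmetric matrix that vanishes on $\mathcal K$. Both are in the kernel of $L$, which proves (14).

*Step 2: the halving time.* Let $\rho$ be the applicable rank bound, and fix an integer $t<3\nu/(8\rho)$. For given seeds, $H^*$ is an equilibrium of (1). The time-$t$ map is defined near $H^*$ and has derivative

$$J=\exp(L_{t-1})\cdots\exp(L_0),$$

where $L_j$ belongs to the seed $\omega_j$. So $J$ is the identity on $N'=N\cap\bigcap_j\ker L_j$, whose codimension in $N$ is almost surely at most $\rho t$.

Choose $\Delta$ uniformly on the unit sphere of $N$, independently of the seeds, and start at $H^*+\varepsilon\Delta$. Write $\Delta=\Delta'+\Delta''$, with $\Delta'\in N'$ and $\Delta''\perp N'$. If $\Pi$ is the orthogonal projection onto $N$, then

$$\lim_{\varepsilon\to0}\delta(H(t))/\varepsilon=\|\Delta'+\Pi J\Delta''\|.$$

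Given $H^*$, the seeds and $\Delta''$, the distribution of $\Delta'$ is symmetric. For at least one of the two signs of $\Delta'$, the limit is at least $\|\Delta'\|$. Also $E\|\Delta''\|^2\le\rho t/\nu$, so

$$P\{\|\Delta'\|\le1/2\}=P\{\|\Delta''\|^2\ge3/4\}\le\frac{4\rho t}{3\nu}<\frac12.$$

The limit therefore exceeds $1/2$ with probability greater than $1/4$. By Fatou's lemma and averaging, for every sufficiently small $\varepsilon$ some initial state violates the halving requirement at time $t$. There are finitely many such $t$, so

$$\liminf_{\varepsilon\to0}T(\varepsilon)\ge\frac{3\nu}{8\rho}\ge\frac{n^2}{6m\rho}.$$

Substituting the two values of $\rho$ completes the proof. ∎

### 2.7. Application to learning in neural networks

The associative memory of [2] uses two distinct eigenvalues, which can be scaled to $1$ and $-1$. With $y=Hs$, rule (4) becomes

$$\dot H=(1-|y|^2)(sy^T+ys^T).$$

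This is a Hebbian term, gated by the total activity after a single propagation. By Theorem 2 it drives each eigenvalue of a nonsingular $H(0)$ to its sign, also while double bracket learning goes on.

Without learning, its halving time is $O(n^2)$. By Theorem 5, every smooth silent rule with one propagation needs time at least $n^2/24$ for small errors, whatever the dimension of the stored subspace. Rule (3) uses two propagations and needs time $O(n)$. More generally, under the hypotheses of Theorem 1, the $m$ propagations of [2] are the fewest with which a smooth silent rule halves small errors in time linear in $n$.

With three eigenvalues of equal multiplicity $n/3\ge2$, the loss is much larger. Two propagations give a halving time that stays bounded as $\varepsilon\to0$. With one propagation, the best halving time of a silent rule has order $\varepsilon^{-n/6}$.

Some cases remain open. For unequal multiplicities, the exponents in Theorems 3 and 4 differ. For $k<m/2$, we have proved Theorem 4 only for single-probe rules. Theorem 5 does not cover rules that are merely Lipschitz.
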